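\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,natbib,geometry}
\allowdisplaybreaks

\newtheorem{prop}{Proposition}
\newtheorem{corr}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{defin}{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\indic}{\mathds 1}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bv}{\mathbf v}
\newcommand{\bE}{\mathbf E}
\newcommand{\bT}{\mathbf T}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bone}{\mathbf 1}
\newcommand{\bzero}{\mathbf 0}
\newcommand{\bTheta}{\boldsymbol\Theta}
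\newcommand{\bxi}{\boldsymbol\xi}
\numberwithin{equation}{section}

\title{Sparsity and the sample complexity of tail dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Much of the work on high-dimensional extremes rests on the idea that tail dependence is easier to learn when few coordinates are large together. We determine to what extent this is true when the whole $d$-variate stable tail dependence function has to be estimated with a uniform relative error. For exceedances of a radial threshold, we compute the local minimax risk at every spectral measure, up to absolute constants. It is governed by the angular vector of sparse regular variation: at sparsity level $s$, the number of exceedances required is of order $d(s+\log d)$. We then show that the factor $s$ disappears when the whole sample is used. Under a dimension-free second-order condition of index $\rho$, a rank-based estimator has error $(d/n)^{\rho/(2\rho+1)}$ for every dependence structure. This rate is optimal around each of them, and remains optimal when at most two coordinates can be large together. Finally, we prove that a property of the extremal directions can be consistently estimated if and only if it depends only on the maximal ones.
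\end{abstract}

\section{Introduction}

A basic task of multivariate Extreme Value Theory is to evaluate the probability that at least one among many risks exceeds its critical level. The usual model is a regularly varying vector $\bX\in\R^d_+$, see \cite{resnick}. We take the tail index equal to $1$, which can be arranged by raising the coordinates to a common power. This means that
\begin{equation}\label{eq:rv}
\P\big((|\bX|/t,\bX/|\bX|)\in\cdot\mid|\bX|>t\big)\overset{w}{\to}\P((Y,\bTheta)\in\cdot)\,,\quad t\to\infty\,,
\end{equation}
where $|\cdot|$ is the $\ell^1$-norm and $Y$ is a standard Pareto variable independent of $\bTheta$. The distribution $S$ of $\bTheta$ is the spectral measure. The probabilities of interest are described by
\begin{equation}\label{eq:L}
L(\bx)=\lim_{t\to\infty}\frac{\P(\max_jx_jX_j>t)}{\P(|\bX|>t)}=\E\big[\max_jx_j\Theta_j\big]\,,\quad\bx\in\R^d_+\,.
\end{equation}
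This function determines $S$. When the marginals are equal, $\ell=dL$ is the stable tail dependence function, and its values on $\{0,1\}^d$ are the extremal coefficients. Since the values of $L$ are multiplied by small probabilities in order to extrapolate, it is their relative error that matters. We thus measure the error of an estimate $f$ by
\begin{equation}\label{eq:loss}
\Delta(f,L)=1\wedge\sup_{\bx\in\R^d_+\setminus\{\bzero\}}\Big|\frac{f(\bx)}{L(\bx)}-1\Big|\,.
\end{equation}

In fixed dimension the estimation of $\ell$ is well understood. \cite{drees_huang} give the optimal rates in $n$, and \cite{eks} the limit distribution of the empirical estimator. Much less is known about the role of $d$. \cite{goix15} bound the absolute stochastic error of this estimator by a multiple of $d\sqrt{\log d/k}$, where $k$ is the number of exceedances per marginal, so that their bound is small only if $k\gg d^2$. Related inequalities are due to \cite{lhaut} and \cite{clemencon}. The linearizations of \cite{bucher} allow an exponentially large $d$ for low-dimensional marginals of $\ell$, but for the full function their remainder contains the term $d/\sqrt k$. We know of no matching upper and lower bounds in terms of the dimension.

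The prevailing answer to high dimension is sparsity, see the review of \cite{engelke_ivanovs}. One first looks for the extremal directions, that is, the groups of coordinates which are large together, in the hope that they are small (\cite{goix17}, \cite{chiapino}, \cite{simpson}). For this purpose \cite{mw21} introduce sparse regular variation, in which $\bTheta$ is replaced by the Euclidean projection $\bZ=\pi(Y\bTheta)$ of $Y\bTheta$ onto the simplex. Inference for the directions of $\bZ$ is developed by \cite{mw24} and \cite{butsch}. This programme leaves three questions open. How many observations does sparsity save? Is it needed at all? And can the non-maximal directions, on which $\bZ$ and $\bTheta$ differ, be recovered? The last question is singled out in the conclusion of \cite{mw21}.

We answer these questions, the first two for the loss \eqref{eq:loss}. For $k$ radial exceedances, the local minimax risk at any $S$ is of order $\sqrt{w(S)/k}$, where $w(S)$ is explicit and is controlled from both sides by the support of $\bZ$. For equal marginals it ranges from $d\log d$ in sparse models to $d^2$ in dense ones. The picture changes if the threshold may depend on $\bx$. Under a second-order condition satisfied by all max-stable distributions, a sample size linear in $d$ is then sufficient, with unknown marginals and without any sparsity. It is also necessary, even if all extremal directions have at most two coordinates. As for the non-maximal directions of $\bTheta$, no consistent estimator exists, whereas all the directions of $\bZ$ can be recovered.

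Several of our tools come from elsewhere. The upper bound for radial exceedances combines Gaussian comparison with a self-bounding argument, in the tradition of \cite{talagrand} and \cite{rudelson}. The related results of \cite{jlls} on sums of norms let the user choose the sampling probabilities, whereas here they are imposed by $S$. For known marginals, the relative Vapnik--Chervonenkis inequality (see \cite{lls}) already gives our second upper bound with an extra factor $\sqrt{\log(n/k)}$. We remove this factor with a lemma of \cite{lozanovskii} and show that ranks cost nothing more. The use of Baire's theorem to exclude consistency goes back to \cite{lecam} and \cite{dembo_peres}.

\paragraph{Outline} Section \ref{sec:radial} relates $w(S)$ to sparse regular variation and gives the minimax risk for radial exceedances. Section \ref{sec:linear} deals with estimators based on the whole sample. Section \ref{sec:directions} characterizes what can be learned about extremal directions. All proofs are gathered in the Appendix.

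\paragraph{Notation} Throughout, $d\geq2$ and $[d]=\{1,\ldots,d\}$. Vectors are written in bold, and their products, quotients and inequalities are taken coordinate by coordinate. The scalar product is $\langle\cdot,\cdot\rangle$ and the $\ell^p$-norm is $|\cdot|_p$. We write $|\bx|_0$ for the number of nonzero coordinates of $\bx$. For $\beta\subset[d]$, the vector $\be(\beta)$ is the indicator of $\beta$, with $\be_j=\be(\{j\})$ and $\bone=\be([d])$. The set $C_\beta$ consists of the points of the simplex whose support is exactly $\beta$. A maximum over the empty set is $0$. The letters $c$ and $C$ denote positive absolute constants which may change from line to line.

\section{Learning from radial exceedances}\label{sec:radial}

\subsection{From sparse regular variation to sample complexity}

We assume that $m_j=\E[\Theta_j]>0$ for all $j$, since the other coordinates do not appear in $L$. The dual norm of $L$ is
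\[
L^*(\by)=\sup\{\langle\bx,\by\rangle:\bx\in\R^d_+,\,L(\bx)\leq1\}\,,\quad\by\in\R^d_+\,.
\]
Both $L$ and $L^*$ are nondecreasing, convex and homogeneous.

\begin{defin}[Complexity of a spectral measure]
The complexity of $S$ is $w(S)=\E[L^*(\bE)]$, where $\bE$ has independent standard exponential coordinates.
\end{defin}

We compare $w(S)$ with two quantities built from the support of $\bZ=\pi(Y\bTheta)$:
\[
h(S)=\max_{\emptyset\neq\gamma\subset[d]}\frac{|\gamma|}{\E\big[\indic_{\bZ_\gamma\neq\bzero}/|\bZ|_0\big]}
\quad\text{and}\quad
s(S)=\max_j\frac{\P(Z_j>0)}{m_j}\,.
\]
If a transitive group of permutations leaves $S$ invariant, then $s(S)=\E|\bZ|_0$. In all cases $h(S)$ is at least $d$ times the harmonic mean of $|\bZ|_0$.

\begin{prop}\label{prop:Z}
\begin{enumerate}
\item For all nonempty $\gamma\subset[d]$ and all $j\in[d]$ we have
\begin{equation}\label{eq:Z}
L(\be(\gamma))=\E\Big[\frac{\indic_{\bZ_\gamma\neq\bzero}}{|\bZ|_0}\Big]
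\quad\text{and}\quad
\P(Z_j>0)=\sum_{i=1}^d\E[\Theta_i\wedge\Theta_j]\,.
\end{equation}
In particular, $s(S)\leq s$ if $|\bTheta|_0\leq s$ almost surely.
\item The complexity satisfies
\begin{equation}\label{eq:w}
h(S)\leq w(S)\leq(1+\log d)^2\,h(S)
\quad\text{and}\quad
\frac{\log d}{\max_jm_j}\leq w(S)\leq\frac{8(s(S)+\log d)}{\min_jm_j}\,.
\end{equation}
\end{enumerate}
\end{prop}

The first identity shows that the numbers $\P(\bZ\in C_\beta)/|\beta|$ are obtained from the extremal coefficients by M\"obius inversion. Up to normalization they are thus the coefficients studied by \cite{schlather_tawn} and \cite{strokorb}.

\subsection{Main result}

We observe independent vectors $\bTheta_1,\ldots,\bTheta_k$ with distribution $S$. This is what $k$ exceedances of a radial threshold provide when \eqref{eq:rv} is an equality, since the radii then carry no information. The empirical spectral measure gives the estimator
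\[
L_k(\bx)=\frac1k\sum_{i=1}^k\max_jx_j\Theta_{ij}\,.
\]
To state a local lower bound we add some mass on the axes. Let $\mathcal N(S)$ be the set of measures
\[
S_\bp=\frac{S+\sum_jp_j\delta_{\be_j}}{1+|\bp|}\,,\quad\bp\in\R^d_+\,,\quad L^*(\bp)\leq1/2\,.
\]
The function associated with $S_\bp$ is $L_\bp=(L+\langle\bp,\cdot\rangle)/(1+|\bp|)$. As $L(\bone)\leq1$ we have $|\bp|\leq L^*(\bp)$. Hence the ratios $L_\bp/L$ and $w(S_\bp)/w(S)$ lie between $2/3$ and $3/2$.

\begin{theo}[Local minimax risk for radial exceedances]\label{theo:radial}
For every spectral measure $S$ and every $k\geq1$:
\begin{enumerate}
\item The empirical spectral measure satisfies $\E_S[\Delta(L_k,L)]\leq11\sqrt{w(S)/k}$.
\item Every estimator $\hat L$, even if it uses the knowledge of $S$, satisfies
\[
\sup_{S_\bp\in\mathcal N(S)}\E_{S_\bp}[\Delta(\hat L,L_\bp)]\geq c\Big(1\wedge\sqrt{w(S)/k}\Big)\,.
\]
\end{enumerate}
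\end{theo}

Thus an accuracy $\epsilon$ costs of the order of $w(S)/\epsilon^2$ exceedances. The empirical spectral measure reaches this bound at every $S$, without any preliminary detection of the extremal directions. Proposition \ref{prop:Z} then gives the exact benefit of sparsity.

\begin{corr}\label{corr:sparse}
Let $s\in[d]$. Over the spectral measures such that $\min_jm_j\geq1/(2d)$ and $s(S)\leq s$, the minimax risk is, up to absolute constants,
\[
1\wedge\sqrt{\frac{d(s+\log d)}{k}}\,.
\]
The same holds if the condition $s(S)\leq s$ is replaced by $|\bTheta|_0\leq s$ almost surely.
\end{corr}

\begin{ex}
Assume that $m_j=1/d$ for all $j$. Asymptotic independence gives $w(S)=d(1+1/2+\cdots+1/d)$ and complete dependence gives $w(S)=d^2$. The logistic model $\ell=|\cdot|_p$ with a fixed $p>1$ has a complexity of order $d^{2-1/p}$. By \eqref{eq:Z} we also have $s(S)=\max_j\sum_i\chi_{ij}$, where $\chi_{ij}=d\,\E[\Theta_i\wedge\Theta_j]$ is the tail correlation. Hence $w(S)$ is of order $d\log d$ for $d$ consecutive values of a stationary sequence with summable tail correlations. This holds even if $\bTheta$ has no null coordinate, as for Brown--Resnick sequences. The relevant sparsity is therefore that of $\bZ$ rather than that of $\bTheta$.
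\end{ex}

\begin{rem}[Finite thresholds]
Given that $k$ observations satisfy $|\bX_i|>t$, their angles are independent with a common distribution $S_t$. Let $L^{(t)}$ be the associated function and assume that $b=\Delta(L^{(t)},L)\leq1/2$. Then $w(S_t)\leq2w(S)$, and Theorem \ref{theo:radial} applied to $S_t$ gives $\E[\Delta(L_k,L)]\leq b+24\sqrt{w(S)/k}$.
\end{rem}

\begin{rem}[Other risk functionals]
If $\phi(\bv)=\int\max_jx_jv_j\,\nu(\mathrm d\bx)$ for a positive measure $\nu$, then the tail constant of $\phi(\bX)$ is $\E[\phi(\bTheta)]=\int L\,\mathrm d\nu$. A relative bound on $L$ thus applies to all these functionals at once. They include all weighted sums and all weighted $\ell^p$-norms.
\end{rem}

\begin{rem}[On the choice of the norm]\label{rem:norm}
The proof of the lower bound applies to any monotone norm with $\|\be_j\|=1$ for all $j$, provided that $\bTheta$, $L$ and $w$ are defined with this norm. Take $d$ even, with $d/2$ equal coordinates and $d/2$ further independent ones, all standard Pareto. The $m_j$ are then equal and at most $2/d$, and the indicator of the first block shows that $w(S)\geq d^2/4$. No such norm avoids a quadratic number of exceedances.
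\end{rem}

\section{Learning without sparsity}\label{sec:linear}

\subsection{The framework}

The following example explains the quadratic cost. Let $X_j=Y_0\vee(Y_j/d)$, where $Y_0,\ldots,Y_d$ are independent standard Fr\'echet variables. The axes account for half of $L(\bone)$, yet a given axis has spectral mass only $1/(d(d+1))$. In the raw data, however, some $Y_j/d$ exceeds $Y_0$ with probability $1/2$. These events are frequent, but they hardly affect the norm. This suggests to select the extreme observations separately for each $\bx$.

From now on $\bX_1,\ldots,\bX_n$ are independent copies of a vector $\bX$ with unknown continuous marginals $F_j$. We set $U_j=1-F_j(X_j)$ and
\[
G(\bx)=\P(U_j\leq x_j\text{ for some }j)\,,\quad\bx\in\R^d_+\,.
\]
We only assume that the standardized vector $(1/U_j)_{j}$ is regularly varying, and $\bTheta$ and $\bZ$ now refer to this vector. Then $G(u\bx)/u\to\ell(\bx)=dL(\bx)$ locally uniformly as $u\to0$, and $|\bx|_\infty\leq\ell(\bx)\leq|\bx|$. Hence the bias
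\[
b(p)=\sup\big\{|G(\bx)/\ell(\bx)-1|:0<\ell(\bx)\leq p\big\}
\]
converges to $0$ with $p$.

Let $R_{ij}$ be the rank of $X_{ij}$ among $X_{1j},\ldots,X_{nj}$, the largest value having rank $1$. For $1\leq k\leq n$ we define
\begin{equation}\label{eq:estimator}
\hat\ell_k(\bx)=k\times\Big(\text{the $k$-th largest of the numbers }\max_j\frac{x_j}{R_{ij}}\,,\ 1\leq i\leq n\Big)\,.
\end{equation}
This amounts to evaluating the usual empirical estimator at the point of the ray through $\bx$ where it counts $k$ observations. Once the ranks are known, each evaluation takes $O(nd)$ operations.

\subsection{A sample size linear in the dimension}

\begin{theo}[Uniform relative error]\label{theo:upper}
For all $1\leq k\leq n$ and $\kappa\in(0,1)$, with probability at least $1-\kappa$,
\[
\Delta(\hat\ell_k,\ell)\leq C\bigg(\sqrt{\frac{d\log(e/\kappa)}{k}}+b\Big(\frac{4k}{n}\Big)\bigg)\,.
\]
\end{theo}

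Here $k$ is the total number of observations used for a given $\bx$. In particular, the bound is informative when each coordinate contributes a bounded number of them, so that the individual marginal quantiles are poorly estimated.

For $\rho\in(0,1]$ and $B\geq4$, let $\mathcal C(\rho,B)$ be the class of distributions such that $b(p)\leq Bp^\rho$ for all $p>0$. In every dimension it contains all max-stable distributions, see \eqref{eq:maxstable} below. It therefore puts no restriction on $\ell$. Given a stable tail dependence function $\ell_0$, let $\mathcal C(\rho,B;\ell_0)$ be the subclass in which the marginals are standard Pareto, $\ell_0/2\leq\ell\leq3\ell_0/2$, and every $\beta$ with $|\beta|\geq3$ and $\P(\bTheta\in C_\beta)>0$ is also an extremal direction of $\ell_0$.

\begin{theo}[Minimax risk for the whole sample]\label{theo:minimax}
Let $n\geq d$. For every stable tail dependence function $\ell_0$ we have
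\[
c\Big(\frac dn\Big)^{\frac{\rho}{2\rho+1}}
\leq\inf_{\hat\ell}\sup_{\mathcal C(\rho,B;\ell_0)}\E[\Delta(\hat\ell,\ell)]
\leq\inf_{\hat\ell}\sup_{\mathcal C(\rho,B)}\E[\Delta(\hat\ell,\ell)]
\leq CB\Big(\frac dn\Big)^{\frac{\rho}{2\rho+1}}\,.
\]
The upper bound is achieved by $\hat\ell_k$ with $k=\lceil d^{1/(2\rho+1)}n^{2\rho/(2\rho+1)}\rceil$.
\end{theo}

For fixed $\rho$ and $B$, the whole function $\ell$ can thus be consistently estimated if and only if $d=o(n)$. The rate is the same around every dependence structure, and it does not improve when the marginals are known. With $\ell_0=|\cdot|$ the lower bound holds over distributions such that $|\bTheta|_0\leq2$. Knowing that at most two coordinates are large together therefore brings no gain in the rate.

\begin{rem}[On the second-order condition]
The class $\mathcal C(\rho,B)$ asks that the relative bias be controlled by the size of the probability to be estimated, however many coordinates are involved. For some families, such as equicorrelated Gaussian vectors, the constant $B$ must grow with $d$. Theorem \ref{theo:upper} still applies to them, but the bias then imposes a larger sample size.
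\end{rem}

\section{Non-maximal directions}\label{sec:directions}

None of the estimators above identifies the extremal directions. We now ask whether this can be done at all. We fix $d$ and write
\[
\mathcal F(\bTheta)=\{\beta:\P(\bTheta\in C_\beta)>0\}\,,
\]
and similarly $\mathcal F(\bZ)$. The maximal directions are the maximal elements of these families for inclusion. They are the same for $\bTheta$ and $\bZ$ by Theorem 2 of \cite{mw21}. Let $\mathcal C$ be the union of the classes $\mathcal C(\rho,B)$. We call a discrete parameter \emph{learnable} if there are estimators which, for each distribution in $\mathcal C$, are equal to it with probability tending to $1$. No uniformity is required.

\begin{theo}[What can be learned about extremal directions]\label{theo:directions}
\begin{enumerate}
\item The family $\mathcal F(\bZ)$ is learnable.
\item A function of $\mathcal F(\bTheta)$ is learnable if and only if it depends only on the maximal directions. This remains true if $\mathcal C$ is replaced by the class of absolutely continuous max-stable distributions with standard Fr\'echet marginals.
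\end{enumerate}
\end{theo}

For instance, the number of extremal directions of $\bTheta$ is not learnable, and already for $d=2$ there is no consistent test of whether $S$ puts mass on an axis. A method which recovers non-maximal directions must rely on further assumptions, such as the regularity conditions of \cite{goix17}. The theorem thus justifies two choices made by \cite{mw21}: targeting the directions of $\bZ$, and comparing them with those of $\bTheta$ through the maximal ones.

\section{Conclusion}

For uniform relative accuracy, the value of sparsity depends on how the extremes are selected. With a radial threshold, the number of exceedances needed is $w(S)$, which the support of $\bZ$ determines up to logarithmic factors. With a threshold adapted to each failure region, a number of observations proportional to $d$ is necessary and sufficient under a dimension-free bias condition. In neither case do the extremal directions have to be detected first, and beyond the maximal ones they cannot be.

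Some questions remain. The level $k$ in Theorem \ref{theo:minimax} depends on $\rho$. The estimator $\hat\ell_k$ need not be a stable tail dependence function, and we do not know whether a valid one with the same accuracy can be computed in polynomial time. Finally, our bounds concern unions of marginal exceedances, and they give no relative guarantee for intersections.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Proposition \ref{prop:Z}}

\noindent1. For $\bv\in\R^d_+$ with $|\bv|\geq1$ we have $\pi(\bv)=(\bv-\lambda)_+$, where $\lambda\geq0$ makes the coordinates sum to $1$. Hence $\pi(\bv)\in C_\beta$ if and only if $\max_{j\notin\beta}v_j\leq(|\bv_\beta|-1)/|\beta|<\min_{j\in\beta}v_j$. For $\bv=Y\bTheta$ this reads
\[
|\bTheta_\beta|-|\beta|\min_{j\in\beta}\Theta_j<1/Y\leq|\bTheta_\beta|-|\beta|\max_{j\notin\beta}\Theta_j\,.
\]
The left end is nonnegative, the right end is at most $1$, and $1/Y$ is uniform on $(0,1)$. Therefore
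\[
\P(\bZ\in C_\beta\mid\bTheta)=|\beta|\Big(\min_{j\in\beta}\Theta_j-\max_{j\notin\beta}\Theta_j\Big)_+=|\beta|\int_0^1\indic_{\{j:\Theta_j>u\}=\beta}\,\mathrm du\,.
\]
Dividing by $|\beta|$ and summing over the sets $\beta$ which meet $\gamma$ gives $\max_{j\in\gamma}\Theta_j$. Summing over $\beta\ni j$ gives $\int_0^{\Theta_j}|\{i:\Theta_i>u\}|\,\mathrm du=\sum_i\Theta_i\wedge\Theta_j$, which is at most $|\bTheta|_0\Theta_j$. This proves the first point.

\medskip
\noindent2. Let $H_d=\sum_{r\leq d}1/r=\E[\max_jE_j]$, so that $\log d\leq H_d\leq1+\log d$. The two lower bounds follow from $L^*(\bE)\geq|\bE_\gamma|/L(\be(\gamma))$ and $L^*(\bE)\geq\max_jE_j/m_j$.

Let $x_{(r)}$ be the $r$-th largest coordinate of $\bx$ and let $\gamma$ index the $r$ largest ones. Then $L(\bx)\geq x_{(r)}L(\be(\gamma))\geq rx_{(r)}/h(S)$. Dividing by $r$ and summing gives $L^*(\bone)\leq H_dh(S)$, and thus $w(S)\leq H_dL^*(\bone)\leq H_d^2h(S)$.

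For the last inequality, set $a_{ji}=\E[\Theta_j\indic_{\Theta_i\geq\Theta_j}]/m_j\in[0,1]$. By \eqref{eq:Z} we have $\sum_ia_{ji}\leq s(S)$. For $\by>\bzero$ define
\[
M(\by)=\max_j\sum_ia_{ji}y_i\,,\quad
W_j=\sum_iy_i\indic_{\Theta_i\geq\Theta_j}\,,\quad
J=\{j:W_j\leq2M(\by)\}\,.
\]
Since $\E[\Theta_jW_j]\leq m_jM(\by)$, Markov's inequality gives $\E[\Theta_j\indic_{j\in J}]\geq m_j/2$. Besides, if $j_0$ minimizes $\Theta_j$ over $J$, then $\sum_{j\in J}y_j\leq W_{j_0}\leq2M(\by)$. Hence for all $\bx\in\R^d_+$,
\[
\sum_jm_jx_jy_j\leq2\,\E\Big[\sum_{j\in J}x_j\Theta_jy_j\Big]\leq4M(\by)L(\bx)\,.
\]
It follows that $w(S)\leq4\E[M(\bE)]/\min_jm_j$. Finally $\E[\exp(\frac12\sum_ia_{ji}E_i)]=\prod_i(1-a_{ji}/2)^{-1}\leq e^{s(S)}$. Summing over $j$ and using Jensen's inequality, we obtain $\E[M(\bE)]\leq2(s(S)+\log d)$.\qed

\subsection{Proof of Theorem \ref{theo:radial}}

We write $w=w(S)$.

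\subsubsection{The upper bound}

Let $\mathcal K=\{\bx\in\R^d_+:L(\bx)\leq1\}$, which is compact and contains $\bzero$. Set $f_i(\bx)=\max_jx_j\Theta_{ij}$ and $D=\sup_{\mathcal K}|L_k-L|$. Let $g_1,g_2,\ldots$ be independent standard Gaussian variables, independent of the sample. Symmetrization and the comparison of Rademacher and Gaussian averages give
\[
\E[D]\leq\frac4k\sqrt{\frac\pi2}\;\E\Big[\sup_{\bx\in\mathcal K}\sum_{i=1}^kg_if_i(\bx)\Big]\,.
\]
We condition on the sample and set $v_j=\sum_i\Theta_{ij}^2$. Then
\[
\sum_i(f_i(\bx)-f_i(\by))^2\leq\sum_jv_j(x_j-y_j)^2\,.
\]
By the Sudakov--Fernique inequality (\cite{vershynin}, Theorem 7.2.11), the conditional expectation of the supremum does not decrease if we replace the process by $\sum_jx_j\sqrt{v_j}g_j$. As $|\bTheta_i|=1$, for $\bx\in\mathcal K$ we have
\[
\sum_jx_jv_j\leq\sum_if_i(\bx)|\bTheta_i|=kL_k(\bx)\leq k(1+D)\,.
\]
The Cauchy--Schwarz inequality then yields
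\[
\sup_{\bx\in\mathcal K}\sum_jx_j\sqrt{v_j}g_j\leq\sqrt{k(1+D)}\sqrt{L^*(g_1^2,\ldots,g_d^2)}\,.
\]
Since $g_j^2$ is stochastically smaller than $2E_j$, we have $\E[L^*(g_1^2,\ldots,g_d^2)]\leq2w$. Hence $\E[D]^2\leq a(1+\E[D])$ with $a=16\pi w/k$. If $\E[D]\leq1$ this gives $\E[D]\leq\sqrt{2a}$, and otherwise it gives $2a>1$. In both cases $\E[\Delta(L_k,L)]=\E[1\wedge D]\leq\sqrt{2a}\leq11\sqrt{w/k}$.\qed

\subsubsection{The lower bound}

We first separate the elements of $\mathcal N(S)$.

\begin{lem}\label{lem:sep}
Let $L^*(\bp),L^*(\bp')\leq1/2$, and assume that $\bv=\bp-\bp'$ has a null coordinate. Then for every function $f$,
\[
\Delta(f,L_\bp)+\Delta(f,L_{\bp'})\geq L^*(\bv_++\bv_-)/6\,,
\]
where $\bv_+$ and $\bv_-$ are the positive and negative parts of $\bv$.
\end{lem}

\begin{proof}
Let $\sigma$ be the left-hand side. As $L^*(\bv_++\bv_-)\leq1$ we may assume that $\sigma\leq1/2$, and then $|\log(L_\bp/L_{\bp'})|\leq2\sigma$ everywhere. Since $L$ is monotone and $\bv$ has a null coordinate, there are $\bx^+$ and $\bx^-$ such that $L(\bx^\pm)=1$ and $\langle\bv,\bx^\pm\rangle=\pm L^*(\bv_\pm)$. On $\{L=1\}$ the function $\log(L_\bp/L_{\bp'})$ equals $\log(1+\langle\bp,\cdot\rangle)-\log(1+\langle\bp',\cdot\rangle)$ up to an additive constant, and both scalar products lie in $[0,1/2]$. Comparing its values at $\bx^+$ and $\bx^-$ gives $4\sigma\geq\frac23(L^*(\bv_+)+L^*(\bv_-))$. We conclude by subadditivity.
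\end{proof}

\noindent STEP 1: The prior. By subadditivity, one can replace either $E_1$ or $E_2$ by $0$ in $\bE$ so that the resulting vector $\bxi$ satisfies $\E[Q]\geq w/2$, where $Q=L^*(\bxi)$. By the lemma of \cite{borell}, the $L^2$ and $L^1$ norms of a seminorm of a log-concave vector are within an absolute factor of each other. Hence $\E[Q^2]\leq Cw^2$.

Let $K\geq2$ be an absolute constant chosen below and let $\epsilon=1\wedge\sqrt{w/(Kk)}$. With independent uniform signs $\omega_j$ we set
\[
\bar p_j=\frac{\xi_j}{4(Q+w)}\,,\quad p_j=(1+\epsilon\omega_j)\bar p_j\,.
\]
Then $L^*(\bar\bp)\leq1/4$ and $S_\bp\in\mathcal N(S)$.

\medskip
\noindent STEP 2: A Poisson experiment. Suppose that we observe $\bxi$ together with counts $\nu_j$ which, given $(\bxi,\omega)$, are independent Poisson variables with means $Kkp_j$. Let $\tilde L$ be any randomized estimator in this experiment. Given the observations, let $\omega'$ be an independent copy of $\omega$, and let $\bp'$ be the associated vector. Set $I_j=\indic_{\omega_j\neq\omega'_j}$. The pairs $(\tilde L,\bp)$ and $(\tilde L,\bp')$ have the same distribution, so Lemma \ref{lem:sep} gives
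\begin{equation}\label{eq:bayes}
\E[\Delta(\tilde L,L_\bp)]\geq\frac{\epsilon}{24}\,\E\Big[\frac{L^*(\bxi\,\mathbf I)}{Q+w}\Big]\,.
\end{equation}
Given $\bxi$ the experiment is a product over $j$, so the $I_j$ are independent. Let $P_\pm$ be the Poisson distributions with means $\lambda_\pm=Kk(1\pm\epsilon)\bar p_j$. We have $(\sqrt{\lambda_+}-\sqrt{\lambda_-})^2\leq2Kk\bar p_j\epsilon^2\leq\xi_j$. By the Cauchy--Schwarz inequality,
\[
\P(I_j=1\mid\bxi)=\sum_{r\geq0}\frac{P_+(r)P_-(r)}{P_+(r)+P_-(r)}
\geq\frac12\Big(\sum_{r\geq0}\sqrt{P_+(r)P_-(r)}\Big)^2
=\frac12e^{-(\sqrt{\lambda_+}-\sqrt{\lambda_-})^2}\geq\frac{e^{-\xi_j}}2\,.
\]
By thinning we obtain indicators $I'_j\leq I_j$ which, given $\bxi$, are independent with means exactly $e^{-\xi_j}/2$. The variables $\xi_jI'_j$ are then independent. Except for the null coordinate, $\P(\xi_jI'_j>t)=e^{-2t}/4$. Thus $\xi_jI'_j$ is distributed as $\xi_j/2$ times an independent Bernoulli variable with mean $1/4$. Jensen's inequality shows that $V=L^*(\bxi\,\mathbf I')$ satisfies $\E[V]\geq\E[Q]/8\geq w/16$. Since $V\leq Q$,
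\[
\E\Big[\frac{V}{Q+w}\Big]\geq\frac{\E[V]^2}{\E[Q(Q+w)]}\geq c\,.
\]
The right-hand side of \eqref{eq:bayes} is therefore at least $c_1\epsilon$, where $c_1>0$ is absolute and does not depend on $K$.

\medskip
\noindent STEP 3: Back to $k$ observations. Let $\hat L$ be an estimator with maximal risk $r$ over $\mathcal N(S)$. In the Poisson experiment, draw a Poisson$(Kk)$ number of points from $S$, add $\nu_j$ copies of $\be_j$ for each $j$, and shuffle. Given $\bp$ and their total number, these points are independent with distribution $S_\bp$. If there are at least $k$ of them, let $\tilde L$ be $\hat L$ applied to the first $k$. Otherwise let $\tilde L=L_{\bar\bp}$. The second case has probability at most $4/K$ by Chebyshev's inequality, and $\Delta(L_{\bar\bp},L_\bp)\leq(1+\epsilon/4)^2-1\leq\epsilon$. Hence $c_1\epsilon\leq r+4\epsilon/K$. The choice $K=2\vee(8/c_1)$ concludes the proof.\qed

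\subsection{Proof of Corollary \ref{corr:sparse}}

By Proposition \ref{prop:Z}, the second class is contained in the first, on which $w(S)\leq16d(s+\log d)$. This gives the upper bound. For the lower bound, partition $[d]$ into $\lceil d/s\rceil$ blocks $\beta$ of size at most $s$, and let $S$ put mass $|\beta|/d$ at each point $\be(\beta)/|\beta|$. Then $m_j=1/d$ and $L(\bone)\leq2/s$, so \eqref{eq:w} gives $w(S)\geq(ds/2)\vee(d\log d)$. All the measures of $\mathcal N(S)$ satisfy $|\bTheta|_0\leq s$ and $m_j\geq2/(3d)$, and Theorem \ref{theo:radial} applies.\qed

\subsection{Proof of Theorem \ref{theo:upper}}

We set $p=k/n$, $u=\log(e/\kappa)$ and $\eta=\sqrt{du/k}+b(4p)$. Thus $du\leq\eta^2k$ and $\log(8/\kappa)\leq3u$. As $\Delta\leq1$ we may assume that $\eta$ is below any given absolute constant, and in particular that $\eta\leq1/10$. We write $U_{ij}=1-F_j(X_{ij})$ and
\[
N_0(\bx)=|\{i:U_{ij}\leq x_j\text{ for some }j\}|\,,\quad
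N(\bx)=|\{i:R_{ij}\leq nx_j\text{ for some }j\}|\,.
\]
The proof relies on three lemmas. The first one is a special case of the factorization of \cite{lozanovskii}.

\begin{lem}\label{lem:loz}
There exists $\ba>\bzero$ such that $\ell(\ba)=1$ and $\sum_jx_j/a_j\leq d\,\ell(\bx)$ for all $\bx\in\R^d_+$.
\end{lem}

\begin{proof}
Let $\ba$ maximize $\sum_j\log a_j$ over the convex set $\{\ell\leq1\}$. Then $\ba>\bzero$ and $\ell(\ba)=1$. If $\ell(\bx)\leq1$, the derivative in the direction $\bx-\ba$ is nonpositive, that is, $\sum_jx_j/a_j\leq d$.
\end{proof}

\begin{lem}[Known marginals]\label{lem:chain}
With probability at least $1-\kappa/2$ we have $|N_0(\bx)-n\ell(\bx)|\leq C\eta k$ for all $\bx$ such that $\ell(\bx)\leq3p$.
\end{lem}

\begin{proof}
Let $\Gamma_m$ be the set of points $\bx=p2^{-m}\ba\bz$ with $\bz\in\{0,1,2,\ldots\}^d$ and $\ell(\bx)\leq4p$. By Lemma \ref{lem:loz} these points satisfy $|\bz|\leq4d2^m$, so that
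\[
|\Gamma_m|\leq\binom{4d2^m+d}{d}\leq e^{d(m+3)}\,.
\]
Let $M$ be the integer such that $2^{-M}\leq\eta<2^{1-M}$. For $\bx\in\Gamma_m$ with $1\leq m\leq M$, let $\bx'\in\Gamma_{m-1}$ be obtained by rounding each coordinate down. Then $\bzero\leq\bx-\bx'\leq p2^{-m}\ba$. The difference $N_0(\bx)-N_0(\bx')$ is binomial with mean
\[
n(G(\bx)-G(\bx'))\leq n\ell(\bx-\bx')+8\eta k\leq17k2^{-m}\,.
\]
For $m=0$ we set $\bx'=\bzero$, and the final bound still holds.

Let $t_m=6(m+1)\eta^2k\geq d(m+3)+m+\log(8/\kappa)$. By Bernstein's inequality, such a difference deviates from its mean by more than $(34k2^{-m}t_m)^{1/2}+t_m$ with probability at most $2e^{-t_m}$. The sum of these probabilities over $m$ and $\bx\in\Gamma_m$ is at most $\kappa/2$. Outside this event, telescoping gives for all $\bx\in\Gamma_M$
\[
|N_0(\bx)-nG(\bx)|\leq C\eta k\sum_{m\geq0}\sqrt{(m+1)2^{-m}}+6(M+1)^2\eta^2k\leq C\eta k\,.
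\]
Moreover $n|G(\bx)-\ell(\bx)|\leq4\eta k$ on $\Gamma_M$. Finally, any $\bx$ with $\ell(\bx)\leq3p$ lies between two points $\by$ and $\by+p2^{-M}\ba$ of $\Gamma_M$, at which the values of $n\ell$ differ by at most $\eta k$. We conclude by monotonicity of $N_0$ and $\ell$.
\end{proof}

\begin{lem}[Ranks]\label{lem:ranks}
With probability at least $1-\kappa/2$ there exists $\mathbf D\in\R^d_+$ such that $|\mathbf D|\leq6\eta k$ and
\[
|R_{ij}-nU_{ij}|\leq\eta nU_{ij}+D_j\quad\text{for all }i,j\,.
\]
\end{lem}

\begin{proof}
Let $n_j(y)=|\{i:U_{ij}\leq y\}|$, so that $R_{ij}=n_j(U_{ij})$ almost surely. Define
\[
D_j=\sup_{0\leq y\leq1}\big(|n_j(y)-ny|-\eta ny\big)\geq0\,.
\]
For a Poisson process $\Pi$ with rate $n$, the processes $\exp(\pm\eta\Pi(y)-ny(e^{\pm\eta}-1))$ are martingales. Since $e^{\pm\eta}-1\leq\pm\eta+\eta^2$, Doob's inequality gives
\[
\P\Big(\sup_{y}\big(\pm(\Pi(y)-ny)-\eta ny\big)>t/\eta\Big)\leq e^{-t}\,.
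\]
We realize $\Pi$ on $[0,1]$ with the first $\nu$ terms of an infinite uniform sequence extending $(U_{ij})_i$, where $\nu$ is an independent Poisson$(n)$ variable. Then $\Pi\geq n_j$ on $\{\nu\geq n\}$ and $\Pi\leq n_j$ on $\{\nu\leq n\}$, and each of these events has probability at least $1/2$. Hence $\P(\eta D_j>t)\leq4e^{-t}$, which implies $\E[e^{\eta D_j/2}]\leq4$. By convexity $\E[e^{\eta|\mathbf D|/(2d)}]\leq4$, whatever the dependence between the coordinates. Markov's inequality then gives $|\mathbf D|\leq2d\log(8/\kappa)/\eta\leq6\eta k$ with probability at least $1-\kappa/2$.
\end{proof}

\paragraph{End of the proof of Theorem \ref{theo:upper}}
We work on the events of Lemmas \ref{lem:chain} and \ref{lem:ranks}. Let $\ell(\bx)\leq2p$ and set
\[
\bx^-=\frac{(\bx-\mathbf D/n)_+}{1+\eta}\,,\quad\bx^+=\frac{\bx+\mathbf D/n}{1-\eta}\,.
\]
As all $U_{ij}$ are positive, Lemma \ref{lem:ranks} gives $N_0(\bx^-)\leq N(\bx)\leq N_0(\bx^+)$. Since $\ell(\mathbf D/n)\leq|\mathbf D|/n\leq6\eta p$, we have $|\ell(\bx^\pm)-\ell(\bx)|\leq9\eta p$ and $\ell(\bx^\pm)\leq3p$. Lemma \ref{lem:chain} then yields $|N(\bx)-n\ell(\bx)|\leq C_1\eta k$ for an absolute constant $C_1$.

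By \eqref{eq:estimator}, we have $\hat\ell_k(\bx)\geq p$ if and only if $N(\bx)\geq k$. Let $\epsilon=2C_1\eta$, which we may assume to be at most $1/2$. If $\ell(\bx)=(1+\epsilon)p$, then $\hat\ell_k(\bx)\geq p$. If $\ell(\bx)=(1-\epsilon)p$, then $\hat\ell_k(\bx)<p$. Both functions are homogeneous, so $\ell/(1+\epsilon)\leq\hat\ell_k\leq\ell/(1-\epsilon)$ everywhere, and $\Delta(\hat\ell_k,\ell)\leq2\epsilon$.\qed

\subsection{Proof of Theorem \ref{theo:minimax}}

For the stated $k$, the bound of Theorem \ref{theo:upper} is at most $C(\sqrt{\log(e/\kappa)}+8B)(d/n)^{\rho/(2\rho+1)}$. Integrating over $\kappa\in(0,1)$ gives the upper bound. For the lower bound we superpose on $\ell_0$ a shock model in the style of \cite{marshall_olkin}, whose rates change far in the tail. We set
\[
\epsilon=\Big(\frac{d}{2n}\Big)^{\frac{\rho}{2\rho+1}}\,,\quad v=\frac{\epsilon^{1/\rho}}{d}\,,\quad\text{so that}\quad nv\epsilon^2=\frac12\,.
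\]

\noindent STEP 1: The distributions. Let $\ba$ be given by Lemma \ref{lem:loz} for $\ell_0$, and let $q_j=1/(2da_j)$. Then $\langle\bq,\bx\rangle\leq\ell_0(\bx)/2$, and in particular $q_j\leq1/2$. Split $[d]$ into two sets $I$ and $J$ of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil\leq2d/3$. For $\omega\in\{0,1\}^I$ we consider independent Poisson processes on $\R_+$, one for each pair $(i,j)\in I\times J$ and one for each coordinate, with intensities
\[
\lambda_{ij}(t)=\frac{1+\epsilon\omega_i\indic_{t\leq v}}{2d}\,,\quad
\lambda_i=1-\sum_{j\in J}\lambda_{ij}\,,\quad
\lambda_j=1-\sum_{i\in I}\lambda_{ij}\,.
\]
The last two intensities are at least $1/3$. For $r\in[d]$, let $T'_r$ be the first point among the processes which involve $r$. It is standard exponential. Let $\bT^0$ be an independent vector with $\P(\bT^0>\bx)=e^{-\ell_0(\bx)}$. The variables
\[
T_r=\frac{T^0_r}{1-q_r}\wedge\frac{T'_r}{q_r}
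\]
are also standard exponential, so $X_r=1/(1-e^{-T_r})$ is standard Pareto. Let $P_\omega$ be the distribution of $\bX$. Writing $\by=\bq\bx$, we have $\P(\bT>\bx)=e^{-\Lambda(\bx)}$ with
\[
\Lambda(\bx)=\ell_0(\bx-\by)+|\by|-\sum_{i\in I,\,j\in J}\int_0^{y_i\wedge y_j}\lambda_{ij}(t)\,\mathrm dt\,.
\]
Freezing the intensities at $t=0$ gives the stable tail dependence function
\begin{align*}
\ell_\omega(\bx)&=\ell_0(\bx-\by)+|\by|-\sum_{i\in I,\,j\in J}\frac{1+\epsilon\omega_i}{2d}(y_i\wedge y_j)\\
&=\ell_0(\bx-\by)+\sum_{i\in I,\,j\in J}\lambda_{ij}(0)(y_i\vee y_j)+\sum_{r}\lambda_r(0)y_r\,.
\end{align*}
Thus $\ell_0/2\leq\ell_\omega\leq3\ell_0/2$, and the directions added to those of $\ell_0$ have at most two coordinates.

\medskip
\noindent STEP 2: The bias. At most $d\wedge(|\by|/v)\leq d(|\by|/(dv))^\rho$ coordinates of $\by$ exceed $v$, and $|\by|\leq\ell_\omega(\bx)$. Hence
\[
0\leq\Lambda(\bx)-\ell_\omega(\bx)=\frac{\epsilon}{2d}\sum_{i\in I,\,j\in J}\omega_i(y_i\wedge y_j-v)_+\leq\epsilon|\by|\Big(\frac{|\by|}{dv}\Big)^\rho\leq\ell_\omega(\bx)^{1+\rho}\,.
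\]
Let $z=\ell_\omega(\bx)$. If $z>1/2$, then $|G(\bx)/z-1|\leq1\leq2z^\rho$. Otherwise $G(\bx)=1-e^{-\Lambda(\tilde\bx)}$ with $\tilde x_r=-\log(1-x_r)$, and $\bx\leq\tilde\bx\leq(1+z)\bx$. This implies
\begin{equation}\label{eq:maxstable}
z-z^2/2\leq1-e^{-\ell_\omega(\tilde\bx)}\leq z+z^2\,.
\end{equation}
These inequalities hold for any stable tail dependence function, which shows that max-stable distributions belong to $\mathcal C(\rho,B)$. In our case they give $|G(\bx)-z|\leq z^2+(3z/2)^{1+\rho}\leq4z^{1+\rho}$. Therefore $P_\omega$ has stable tail dependence function $\ell_\omega$ and belongs to $\mathcal C(\rho,B;\ell_0)$.

\medskip
\noindent STEP 3: Neighbouring distributions. The Kullback--Leibler divergence between Poisson processes on $[0,v]$ with constant intensities $\lambda$ and $\lambda'$ is at most $v(\lambda-\lambda')^2/\lambda'$. Changing a single $\omega_i$ only affects $\lambda_i$, and $\lambda_{ij}$ and $\lambda_j$ for $j\in J$, on $[0,v]$. As $\bX$ is a fixed function of the processes and of $\bT^0$, the divergence between the two distributions of $\bX$ is at most
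\[
v\bigg(3\Big(\frac{|J|\epsilon}{2d}\Big)^2+\frac{|J|\epsilon^2}{2d}+3|J|\Big(\frac{\epsilon}{2d}\Big)^2\bigg)\leq v\epsilon^2\,.
\]
By Pinsker's inequality the two samples of size $n$ are within $1/2$ in total variation. Let $H$ denote the Hamming distance. Assouad's lemma (\cite{tsybakov}, Theorem 2.12) shows that every estimator $\hat\omega$ satisfies $\max_\omega\E_\omega[H(\hat\omega,\omega)]\geq|I|/4\geq d/12$.

\medskip
\noindent STEP 4: Separation. Given $\omega\neq\omega'$, there is a set $I'\subset I$ of size at least $H(\omega,\omega')/2$ on which $\omega-\omega'$ is constant and nonzero. Take $\bx=\ba\,\be(I'\cup J)$. Then $\ell_\omega(\bx)$ and $\ell_{\omega'}(\bx)$ are at most $3/2$, and $\by=\be(I'\cup J)/(2d)$. Hence
\[
|\ell_\omega(\bx)-\ell_{\omega'}(\bx)|=\frac{\epsilon|I'||J|}{4d^2}\geq\frac{\epsilon H(\omega,\omega')}{16d}\,.
\]
It follows that $\Delta(f,\ell_\omega)+\Delta(f,\ell_{\omega'})\geq\epsilon H(\omega,\omega')/(24d)$ for every $f$. Given an estimator $\hat\ell$, let $\hat\omega$ minimize $\Delta(\hat\ell,\ell_{\omega})$ over $\omega$. Then $\Delta(\hat\ell,\ell_\omega)\geq\epsilon H(\hat\omega,\omega)/(48d)$, and STEP 3 shows that the maximal risk of $\hat\ell$ is at least $\epsilon/576$.\qed

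\subsection{Proof of Theorem \ref{theo:directions}}

\noindent1. By \eqref{eq:Z} we have $\sum_{\emptyset\neq\beta\subset\gamma}\P(\bZ\in C_\beta)/|\beta|=L(\bone)-L(\be(\gamma^c))$. M\"obius inversion gives
\[
\P(\bZ\in C_\beta)=\frac{|\beta|}{d}\sum_{\gamma\subset\beta}(-1)^{|\beta\setminus\gamma|+1}\ell(\be(\gamma^c))\,.
\]
We replace $\ell$ by $\hat\ell_k$ with $k=\lfloor\sqrt n\rfloor$ and apply Theorem \ref{theo:upper} with $\kappa=1/n$. For each distribution in $\mathcal C$ the resulting errors are $o(1/\log n)$ in probability. The family of the sets $\beta$ whose estimate exceeds $1/\log n$ is thus equal to $\mathcal F(\bZ)$ with probability tending to $1$.

\medskip
\noindent2. The maximal directions of $\bTheta$ are those of $\bZ$, so every function of them is learnable.

Conversely, assume that $\hat\psi_n$ consistently estimates $\psi(\mathcal F(\bTheta))$ on the class of max-stable distributions in the statement. Let $\mathcal F$ be a possible value of $\mathcal F(\bTheta)$, so that $\mathcal F$ covers $[d]$, and let $\mathcal M$ be the family of its maximal elements. We prove that $\psi(\mathcal F)=\psi(\mathcal M)$.

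For $\beta\in\mathcal F$ choose $\bar\beta\in\mathcal M$ containing $\beta$. For $t\in[0,1]$ define
\[
\ba_\beta(t)=\frac{\be(\beta)+t\,\be(\bar\beta\setminus\beta)}{\sum_{\gamma\in\mathcal F}\big(\be(\gamma)+t\,\be(\bar\gamma\setminus\gamma)\big)}\,.
\]
These vectors are continuous in $t$ and sum to $\bone$. For $\tau=(\tau_m)_{m\geq1}$ in the compact metrizable space $[0,1]^{\mathbb N}$ we set
\[
\ell_\tau(\bx)=\sum_{m\geq1}2^{-m}\sum_{\beta\in\mathcal F}|\ba_\beta(\tau_m)\bx|_2\,.
\]
Let $N_1,\ldots,N_d$ be independent with $\P(N_j\leq y)=\exp(-y^{-2})$. Then $|\ba\bx|_2=\E[\max_ja_jx_jN_j]/\E[N_1]$. Thus $\ell_\tau$ is a stable tail dependence function whose extremal directions are the supports of the vectors $\ba_\beta(\tau_m)$. They form the family $\mathcal F$ if $\tau$ belongs to
\[
A=\{\tau:\tau_m=0\text{ for some }m\}\,,
\]
and the family $\mathcal M$ otherwise.

Let $P_\tau$ be the max-stable distribution with standard Fr\'echet marginals associated with $\ell_\tau$. We use its representation as a stable mixture, see \cite{fougeres}. Let $V_{m,\beta}$ be independent positive variables with Laplace transform $e^{-\sqrt\lambda}$, independent of the $N_j$, and set
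\[
\sigma_j(\tau)^2=\sum_{m\geq1}\sum_{\beta\in\mathcal F}4^{-m}a_{\beta,j}(\tau_m)^2V_{m,\beta}\,.
\]
Conditioning on the $V_{m,\beta}$ gives $\P(\sigma_j(\tau)N_j\leq1/x_j\text{ for all }j)=e^{-\ell_\tau(\bx)}$, so $(\sigma_j(\tau)N_j)_j$ has distribution $P_\tau$. The sum $\sum_{m,\beta}4^{-m}V_{m,\beta}$ has Laplace transform $e^{-|\mathcal F|\sqrt\lambda}$ and is thus almost surely finite. Hence, almost surely, each $\sigma_j$ is a positive continuous function of $\tau$. Given the $V_{m,\beta}$, our vector has a density, and Scheff\'e's lemma shows that its distribution is continuous in $\tau$ for the total variation distance. By dominated convergence, $P_\tau$ has these two properties as well.

The functions $\tau\mapsto P_\tau^{\otimes n}(\hat\psi_n=\psi(\mathcal F))$ are therefore continuous. If $\psi(\mathcal F)\neq\psi(\mathcal M)$, they converge pointwise to $\indic_A$. By Baire's theorem, a pointwise limit of continuous functions on a compact metric space has a point of continuity. But $A$ and its complement are both dense, so $\indic_A$ has none. This contradiction concludes the proof.\qed

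\end{document}
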